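# Ranking From Pairs, Triplets and Larger Tuples: Every Question Has the Same Query Complexity

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A ranking of $n$ items can be learned from many kinds of questions. A rater may pick the better of two items, the best of five or the middle one of three, or may order a short list. The answers need not be consistent, and the goal is a ranking whose loss is close to the least possible loss $L^*$. Radinsky and Ailon showed that $O(n/\varepsilon^2)$ random pairs give loss $L^*+\varepsilon$. They also asked how many tuples are needed when a question involves $k$ items.

We determine this number, up to a constant factor, for every nonconstant question about the relative order of a fixed number $k$ of items. For small $\varepsilon$ and $0\le\alpha\le\varepsilon$, reaching loss $(1+\varepsilon)L^*+\alpha$ takes
$$\Theta\Big(\min\Big\{n^k,\ n\log\frac1\xi\,\log\frac1\varepsilon+\frac n{\varepsilon^2}\Big\}\Big),\qquad \xi=\max\{\alpha,1/n\},$$
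adaptive queries. No noise model is assumed. In particular, the original budget of $O(n/\varepsilon^2)$ queries gives regret $\varepsilon L^*+\exp(-\varepsilon^{-2}/\log(1/\varepsilon))$ in place of $\varepsilon$, for every question.

**Categories and Subject Descriptors:** H.3 [Information Storage and Retrieval]; F.2 [Analysis of Algorithms and Problem Complexity]

**General Terms:** Theory

**Keywords:** Ranking from tuples, Active learning, Query complexity

## 1. INTRODUCTION

Human judgments are an expensive part of training a ranking system. The designer chooses a question about small sets of items, pays for some of the answers, and fits a ranking to them. The ranking is then evaluated against the answers to all such sets, including those that were never bought.

Radinsky and Ailon [18] analyzed this process for pairs. They proved that rankings, viewed as classifiers of pairs, have VC dimension at most $n$. They deduced that $O(n/\varepsilon^2)$ uniformly drawn pairs give additive regret $\varepsilon$ [18, Propositions 4.1 and 4.2]. This guarantee is weak when $L^*$ is much smaller than $\varepsilon$, and their analysis does not treat larger tuples. Three issues arise.

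- **Information.** Which features of a ranking does a given question reveal?
- **Query Complexity.** Which of the $\Theta(n^k)$ tuples should be bought in order to compete with $L^*$, however small it is?
- **Optimality.** Can a better algorithm, or a better question, lower the cost?

We answer them as follows.

- **Information.** Section 3 attaches to each question a set of positions on a line or a circle. Up to symmetry, two rankings that give similar answers put the items at nearby positions.
- **Query Complexity.** Section 4 gives one algorithm, valid for all questions, that attains the bound in the abstract.
- **Optimality.** Section 5 proves a matching lower bound for each question. For fixed $k$, the choice of question affects only the constant.

## 2. BACKGROUND AND MOTIVATION

### 2.1 From Pairs to Tuples

For pairs, Ailon [1] obtained loss $(1+\varepsilon)L^*$ from $n\cdot\mathrm{poly}(\log n,1/\varepsilon)$ queries. Ailon, Begleiter and Ezra [2] improved this with an iterative method that uses $O(\varepsilon^{-3}n\log^4n)$ queries per iteration. Theirs is the best published bound we know of. For noiseless pairs, Giesen et al. [9] studied the cost of approximate sorting.

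For larger tuples, the closest work is that of Karpinski and Schudy [12]. They give polynomial time approximation schemes for *weakly fragile* constraints, such as betweenness, with the whole input available. Choosing the best of three is not weakly fragile, because exchanging the last two items does not change the answer. Active ranking from subsets has also been studied under parametric models [19]. We know of no earlier near-linear query bound for relative error with $k\ge3$ and arbitrary answers.

### 2.2 Drawing from Earlier Techniques

Our structural input is a theorem of Atkinson and Beals [5] on permutation groups. The positions we construct generalize win counts [7], and our displacement bound is in the spirit of [8, 15]. The first stage of the algorithm extends the QuickSort analyses of [3, 4] from pairs to choices.

Sampling at dyadic distances around a reference ranking comes from [2]. Bounding displacements by moving one item of an optimum appears in [13]. Hanneke [10] isolates noisy regions to improve the leading term in agnostic active learning, and our second stage has a similar purpose. The last stage combines damped importance weights [14] with an empirical variance penalty [17]. The standard concentration, symmetrization and chaining inequalities we use can be found in [6].

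## 3. QUESTIONS AND THEIR EVALUATION

### 3.1 The Loss and the Main Result

Let $V$ be a set of $n$ items. A ranking is a bijection $\pi:V\to[n]$. Let $(Y,\Delta)$ be a finite metric space of answers, of diameter at most 1. A *question* is a nonconstant map $f:S_k\to Y$. For an ordered tuple $t$ of $k$ distinct items, $f_\pi(t)$ is the value of $f$ on the relative order of $t$ under $\pi$.

An *instance* assigns an arbitrary distribution $w(t)$ on $Y$ to each tuple. A query to $t$ returns an independent draw from $w(t)$. With $t$ uniform, define
$$L(\pi)=\mathbb E_t\,\mathbb E_{y\sim w(t)}\,\Delta(y,f_\pi(t)),\qquad L^*=\min_\pi L(\pi).$$
Examples include best-of-$k$, best-and-worst, betweenness, cyclic orientation, and full ordering scored by Kendall distance.

An instance is *deterministic* if every $w(t)$ is a point mass. Let $Q_f(n,\varepsilon,\alpha)$ be the least worst-case number of queries with which a randomized algorithm reaches loss at most $(1+\varepsilon)L^*+\alpha$, with probability at least $2/3$, on every deterministic instance. As in [18], computation is free. Logarithms are natural. All constants, including those in $O$, $\Theta$ and $\lesssim$, depend only on $f$ and $(Y,\Delta)$.

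**THEOREM 3.1.** *For every question there are $\varepsilon_0>0$ and $n_0$ such that the following holds. Let $n\ge n_0$, $0<\varepsilon\le\varepsilon_0$, $0\le\alpha\le\varepsilon$ and $\xi=\max\{\alpha,1/n\}$. Then*
$$Q_f(n,\varepsilon,\alpha)=\Theta\big(\min\{n^k,\ n\log(1/\xi)\log(1/\varepsilon)+n/\varepsilon^2\}\big).$$
*Moreover, on every instance, deterministic or not, $O(n\log(1/\xi)\log(1/\varepsilon)+n/\varepsilon^2)$ expected queries give expected loss at most $(1+\varepsilon)L^*+\alpha$.*

The loss of [18] is the case $k=2$ with two answers. There a query reveals a preference probability, from which a draw can be simulated. Conversely, averaging the two presentations of each pair turns a deterministic instance into a preference matrix with the same loss. Both bounds therefore apply in that model.

### 3.2 What Does a Question Fail to See?

Call two rankings *equivalent* if they give the same answer on every tuple. Rankings $\pi,\sigma$ of an $m$-set are equivalent exactly when $\sigma\pi^{-1}$ lies in the group $G_m\le S_m$ of rank permutations that preserve $f$. Equivalence passes to subsets. Hence the family $(G_m)$ is closed under taking *patterns*, that is, relative orders of subsequences.

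Let $S_m^{a,b}$ be the group that permutes the first $a$ positions among themselves, permutes the last $b$ among themselves, and fixes the rest. Let $Z_m$ be the group of cyclic shifts.

**PROPOSITION 3.2** (Atkinson and Beals [5]; see [16, Theorem 3.1]). *A pattern-closed family of groups $G_m\le S_m$ coincides, for all large $m$, with one of the following: $S_m^{a,b}$ for fixed $a,b\ge1$; $Z_m$; $S_m$; or the group generated by one of these and the reversal, with $a=b$ in the first case.*

Since $f$ is nonconstant, $G_m\ne S_m$ for $m\ge k$. Two types remain. In the *line type* put $H_m=S_m^{a,b}$. In the *circle type* put $H_m=Z_m$ and $a=b=1$. Fix a constant $K\ge\max\{k,a+b+2\}$ such that either $G_m=H_m$ for all $m\ge K$, or $G_m=H_m\cup\mathrm{rev}\cdot H_m$ for all $m\ge K$. These two cosets are disjoint, and restriction to a subset of size at least $K$ preserves the coset.

A *panel* is a set of $K$ items. Querying a panel means querying each of its tuples, which has constant cost. A *record* is a panel together with the answers received. Let $\ell_\pi\in[0,1]$ be the mean loss of $\pi$ on a record. Every nonzero value of $\ell_\pi$ is at least a constant $c_0>0$.

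Give each panel mass $1/M$, where $M=\binom{n-1}{K-1}$, and extend this measure $\mu$ to records using the law of the answers. The panels containing a given item have total mass 1, and
$$\mathcal L(\pi):=\int\ell_\pi\,d\mu=\frac nK L(\pi).$$

Fix a reference ranking $\pi$. Let $\Delta_S(\sigma)$ be the mean of $\Delta(f_\pi(t),f_\sigma(t))$ over the tuples of a panel $S$. Let $\mathrm{Bad}(\sigma)$ be the set of panels with $\Delta_S(\sigma)>0$. On every record, the triangle inequality gives
$$|\ell_\sigma-\Delta_S(\sigma)|\le\ell_\pi.\tag{3.1}$$
Thus $\ell_\pi+\ell_\sigma\ge c_0$ on bad panels, while $\ell_\pi=\ell_\sigma$ on all others.

### 3.3 Which Answers Can Change?

We split each panel into *classes*, and assign to each rank $i$ a position $x_i$ on a *track* with metric $d$.

In the circle type, all classes are singletons, the track is $\mathbb R/\mathbb Z$, and $x_i=i/n$.

In the line type the track is $\mathbb R$. The first $a$ items of a panel form one class, the last $b$ form another, and the remaining classes are singletons. Number the classes consecutively. Let $x_i$ be the mean class number of the item of rank $i$, over the panels containing it. Pairing panels by exchanging ranks $i$ and $i+1$ gives
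$$x_{i+1}-x_i=\mu\{S: S\text{ contains ranks }i,i+1\text{ in different classes}\}\ge0.\tag{3.2}$$

Classes are taken under $\pi$ unless stated otherwise. Put $p_v=x_{\pi(v)}$. For $v\in S$, let $\rho(v,S)$ be the least $d(p_v,p_u)$ over items $u\in S$ outside the class of $v$. For a radius $r$ and a vector of radii $\mathbf r$, define
$$B_v(r)=\{S\ni v:\rho(v,S)\le r\},\qquad X(\mathbf r)=\bigcup_vB_v(r_v).$$
A placement $(z_v)$ on the track *follows* $\sigma$ if visiting the items in the order $\sigma$ moves weakly forward along the line, or once around the circle.

**PROPOSITION 3.3.**

*(i) $\mu(B_v(r))\le2Kr$ for all $r\ge0$. In particular, $1/(2KM)\le\rho(v,S)\le K$.*

*(ii) If $z$ follows $\sigma$ and $d(z_v,p_v)<\rho(v,S)/2$ for all $v\in S$, then $S\notin\mathrm{Bad}(\sigma)$.*

*(iii) Let $\beta_v=\mu\{S\in\mathrm{Bad}(\sigma):v\in S\}$, and let $\bar\beta$ be the mean of the $\beta_v$. After replacing $\sigma$ by an equivalent ranking, every $v$ satisfies*
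$$\delta_v:=d(x_{\sigma(v)},p_v)\lesssim\beta_v+\bar\beta.$$

PROOF. (i) On the circle, at most $2rn$ other items lie within distance $r$ of $v$. Each shares panels of mass $(K-1)/(n-1)\le K/n$ with $v$.

On the line, identify items with their ranks. Consider the panels containing $v$ in which $j$ is the first item of the next class. Keep such a panel if it contains $j-1$, and otherwise replace $v$ by $j-1$. The image has $j-1$ and $j$ in different classes, and the map is at most two-to-one. By (3.2), these panels have mass at most $2(x_j-x_{j-1})$. Summing over $j>v$ with $x_j-x_v\le r$ gives at most $2r$. The preceding class contributes at most another $2r$.

The lower bound on $\rho$ follows because a nonempty ball has mass at least $1/M$. The upper bound holds because all positions are within distance $K$ of each other.

(ii) On the line, any two items in different classes keep their order. On the circle, the items stay in disjoint arcs and keep their cyclic order. In both cases the relative permutation on $S$ lies in $H_K$.

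(iii) Call a panel *straight* if the relative permutation on it lies in $H_K$. Let $\beta'_v$ be the mass of the non-straight panels containing $v$. We first arrange that $\beta'_v\lesssim\beta_v+\bar\beta$. This is immediate if $G_K=H_K$ or $\bar\beta\ge1/2$.

Otherwise, since $\bar\beta$ is the fraction of bad panels, we may reverse $\sigma$ if necessary so that at least a quarter of all panels are straight. Draw a uniform panel $S\ni v$ and an independent uniform panel $S'$. The union $S\cup S'$ has constant size, and its law is invariant under permutations fixing $v$. It therefore contains a bad panel with probability $O(\beta_v+\bar\beta)$. If it contains none, the relative permutation on it lies in $G_{|S\cup S'|}$, so $S$ is straight whenever $S'$ is. Hence $\beta'_v/4\lesssim\beta_v+\bar\beta$.

On the line, $v$ has the same class number under both rankings in every straight panel. Thus $\delta_v\le K\beta'_v$.

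On the circle, put $o_v=x_{\sigma(v)}-p_v$. Count the items on the arc from $v$ to $u$ under each ranking. This shows that $n\,d(o_u,o_v)$ is at most the number of $u'$ for which the triple $v,u,u'$ changes orientation. No panel containing such a triple is straight, so the mean of $d(o_u,o_v)$ over $u$ is at most $\beta'_v$. Choose $v_0$ minimizing $\beta'_{v_0}$ and rotate $\sigma$ so that $o_{v_0}=0$. The triangle inequality gives $\delta_v\le\beta'_v+\beta'_{v_0}\lesssim\beta_v+\bar\beta$. □

## 4. WHICH TUPLES SHOULD BE ASKED?

The algorithm has three stages (Figure 1). Throughout this section $\varepsilon,\xi\le1/2$.

```
Algorithm RANK(V, f, ε, α)
  π ← a ranking of expected loss O(L* + α)              (Section 4.1)
  θ ← weights on panels, estimating where π errs        (Section 4.2)
  query O(n/ε²) panels drawn using these weights
  return the minimizer of a penalized loss estimate     (Section 4.3)
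```
Figure 1: Ranking from an arbitrary question.

### 4.1 Obtaining a First Ranking

We begin with choices, and then reduce every question to them.

**PROPOSITION 4.1.** *Fix $h\ge2$ and a set of at most $n$ items with a hidden order $<$. An oracle $\chi$ selects one element of each $h$-subset. Let $\mathcal N$ be the family of subsets on which it does not select the maximum. With $O(n\log(1/\xi))$ expected calls, one can find an order in which the expected number of $h$-subsets not ending in their maximum is $O(|\mathcal N|+\alpha n^h)$.*

PROOF. *QuickSort.* We recall the argument of [3, 4]. Run randomized QuickSort on a tournament, and give each pair the weight $\phi(\max\{u,v\})$, where $\phi\ge0$ is nondecreasing. We claim that the expected weight of the inverted pairs is at most three times the weight of the wrong edges.

A pair with a correct edge can be inverted only by a pivot that forms a directed triangle $T$ with it. Let $p_T$ be the probability that a specified vertex of $T$ is the pivot of a call containing all of $T$. This is the same for all three vertices. The triangle accounts for expected weight at most $2p_T\phi(\max T)$. Charge this to its wrong edge at $\max T$. A fixed edge is separated at most once, so the $p_T$ of the directed triangles containing it sum to at most 1. This proves the claim.

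*The algorithm.* Let $U$ be the set of unplaced items. While $|U|\ge h$, draw a uniform $(h-1)$-subset $P\subset U$ and put
$$R=\{v\in U\setminus P:\chi(P+v)=v\}.$$
Delete a uniform element of $P$ to get $P'$. Sort $R$ by QuickSort, placing $u$ after $v$ when $\chi(P'+u+v)=u$. If the answer lies in $P'$, orient the pair by a fixed rule. Put $R$ in the last free positions and remove it from $U$. The final items are ordered arbitrarily. QuickSort calls of size at most $\alpha n$ are left unsorted.

*Cost.* A stage spends $|U|-h+1$ calls to find $R$, and
$$\mathbb E|R|=\binom{|U|}h\Big/\binom{|U|}{h-1}=\frac{|U|-h+1}h.$$
These calls therefore total at most $hn$ in expectation.

In a tournament on $s$ vertices, at most $s/4+1$ vertices have outdegree below $s/8$, and likewise for indegree. So with probability at least $1/4$, a pivot leaves both parts of size at most $7s/8$. Each item thus takes part in $O(\log(1/\xi))$ recursive calls in expectation. Stopping early affects at most $\alpha n^2$ pairs, and hence at most $\alpha n^h$ subsets. We analyze the errors without early stopping.

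*Errors in one stage.* A subset is *settled* in the first stage in which it meets $R$. Condition on $U$ and put $\Pi=\binom{|U|}{h-1}$. If $u$ has rank $r_u$ in $U$, it is the maximum of $A_u=\binom{r_u-1}{h-1}$ subsets of $U$. Let $W=\sum_NA_{\max N}$, where $N$ ranges over the members of $\mathcal N$ inside $U$.

Suppose a subset with maximum $u$ is settled with last element $v\ne u$. Then $v\in R$. Put $p=\max P$. There are three cases.

1. $u\le p$. Then $P+v\in\mathcal N$, and at most $A_p$ such subsets contain $v$. The expected count is at most $hW/\Pi$.
2. $u>p$ and $u\notin R$. Then $P+u\in\mathcal N$. The expected count is at most $W/\Pi$.
3. $u>p$ and $u\in R$. Then QuickSort inverted $u$ and $v$. Apply the claim with $\phi(u)=\binom{r_u-2}{h-2}$ for $u>p$, and $\phi(u)=0$ otherwise. A wrong edge of positive weight has $N=P'+u+v\in\mathcal N$. Given $N$, there are $h-1$ choices of $v$ and at most $r_u-1$ choices of the element of $P\setminus P'$. Each pair $(P,P')$ has probability $1/((h-1)\Pi)$. Since $(r_u-1)\binom{r_u-2}{h-2}=(h-1)A_u$, the expected count is at most $3(h-1)W/\Pi$.

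*Charging the errors.* Let $q_v$ count the subsets of $U$ on which $\chi$ selects $v$, so that $\Pr(v\in R)=q_v/\Pi$. In expectation the stage settles at least $W'/\Pi$ members of $\mathcal N$, where $W'=\sum_N\max_{v\in N}q_v$. Each member is settled once, so it suffices to show $W\le(1+2h)W'$.

Let $n_u$ count the sets $N$ with maximum $u$. Since $A_u\le q_u+n_u$, we have $W\le W'+\sum_un_u^2$. If the set $\{v:q_v\le x\}$ has size $y$, then $\binom yh\le xy$. Hence at most $\binom{y-1}{h-1}\le hx$ of its $h$-subsets contain $u$. Among the $n_u$ sets with maximum $u$, the $j$th smallest value of $\max_{v\in N}q_v$ is therefore at least $j/h$. Summing gives $\sum_un_u^2\le2hW'$. □

**PROPOSITION 4.2.** *For every question, $O(n\log(1/\xi))$ expected queries give a ranking $\pi$ with $\mathbb EL(\pi)\lesssim L^*+\alpha$.*

PROOF. Let $\sigma$ be optimal. For this stage fix one random record per panel, revealed when first needed. Call a set *clean* if $\ell_\sigma=0$ on all its panels. A uniform panel is unclean with probability at most $L^*/c_0$.

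Draw a uniform panel $Z$. For an independent uniform set $F$ of any fixed constant size, a union bound gives
$$\Pr(Z\cup F\text{ is unclean})\lesssim L^*.\tag{4.1}$$
Choose an order $\zeta$ of $Z$ that fits its record. To *decode* $F$, query all panels of $Z\cup F$ and choose an order of $Z\cup F$ that fits their records. Require its restriction to $Z$ to differ from $\zeta$ by an element of $H_K$. In the circle type, also require it to start with the first item of $\zeta$. Whenever no suitable order exists, choose arbitrarily.

An unclean $Z$ contributes $O(L^*)$ to the expected loss, so suppose $Z$ is clean. Replace $\sigma$ by an equivalent ranking that meets the same requirements relative to $\zeta$. If $Z\cup F$ is clean, the decoded order differs from $\sigma$ by an element of $G_{|Z\cup F|}$. The requirements exclude reversals and nontrivial shifts. So the two orders agree except within the first $a$ and the last $b$ positions.

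Let $z$ be item number $a+1$ of $\zeta$. By decoding singletons, split the other items into a set $V^-$ before $z$ and a set $V^+$ after $z$. By (4.1), the expected number of misplaced items is $O(nL^*)$.

For an $(a+1)$-set $F\subseteq V^-$, let $\chi(F)$ be its last item in the decoded order. If $Z\cup F$ is clean, all of $F$ precedes $z$ under $\sigma$. Its last item then has at least $a$ predecessors and $b$ successors in $Z\cup F$, so $\chi(F)$ is correct. Order $V^-$ by Proposition 4.1 with $h=a+1$. By (4.1), the expected number of $(a+1)$-sets with a wrong last item is $O((L^*+\alpha)n^{a+1})$. Order $V^+$ symmetrically, using the first items of $(b+1)$-sets. Let $\pi$ list $V^-$, then $z$, then $V^+$.

Consider a panel with no misplaced item and none of these wrong subsets. Within its part in $V^-$, every $(a+1)$-set has the correct last item, so only the first $a$ items can be permuted. Likewise, only the last $b$ items of its part in $V^+$ can be permuted. The panel is therefore not bad. The expected fraction of bad panels is thus $O(L^*+\alpha)$, and this fraction bounds $L(\pi)-L^*$. □

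### 4.2 Where Is the Relevant Noise?

Condition on $\pi$ and take it as the reference ranking. Write
$$\nu=\ell_\pi,\qquad \nu(A)=\int_A\nu\,d\mu,\qquad D=\mathcal L(\pi)+\alpha n.$$
The algorithm does not need to know $D$. Let $\sigma$ be optimal and aligned as in Proposition 3.3(iii). By (3.1), $\mu(\mathrm{Bad}(\sigma))\le2D/c_0$. Proposition 3.3 then gives
$$\bar\beta\lesssim D/n,\qquad\sum_v\delta_v\lesssim D,\qquad\mathrm{Bad}(\sigma)\subseteq X(2\boldsymbol\delta).\tag{4.2}$$
We show that each displacement is either bounded by a slowly varying function or accompanied by noise of constant density.

**PROPOSITION 4.3.** *There are a constant $\kappa>0$ and an $O(1)$-Lipschitz function $\Phi\ge\alpha$ on the track, with $\sum_v\Phi(p_v)\lesssim D$, such that every $v$ satisfies*
$$4\delta_v\le\Phi(p_v)\qquad\text{or}\qquad\nu(B_v(2\delta_v))\ge8\kappa\delta_v.$$

PROOF. Let $E_v$ consist of the panels containing $v$ that lie in $B_u(2\delta_u)$ for some $u\ne v$. In the placement $(x_{\sigma(u)})_u$, move $v$ to $p_v$, and reinsert it in $\sigma$ accordingly. Call the new ranking $\sigma'$.

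Take a panel containing $v$ and outside $E_v$. By Proposition 3.3(ii), it is not bad for $\sigma'$. If it is bad for $\sigma$, then it lies in $B_v(2\delta_v)$ and satisfies $\ell_{\sigma'}-\ell_\sigma\le2\nu-c_0$. Optimality of $\sigma$ gives
$$0\le\mathcal L(\sigma')-\mathcal L(\sigma)\le\mu(E_v)+2\nu(B_v(2\delta_v))-c_0(\beta_v-\mu(E_v)).$$
By Proposition 3.3(iii), for some constant $C_1\ge1$,
$$\delta_v\le C_1\big(\mu(E_v)+D/n+\nu(B_v(2\delta_v))\big).\tag{4.3}$$

Let $e_u$ be the mass of the panels in $X(4\boldsymbol\delta)$ that contain $u$. Then $\sum_ue_u=K\mu(X(4\boldsymbol\delta))\lesssim D$. We claim that for all $u,v$,
$$\mu(E_v)\le2e_u+4Kd(p_v,p_u).\tag{4.4}$$
Put $s=d(p_v,p_u)$. Discard from $E_v$ the panels that contain $u$ or lie in $B_v(2s)$. Their mass is at most $e_u+4Ks$. In each remaining panel, replace $v$ by $u$. All items outside the class of $v$ are farther than $2s$ from $v$. So $u$ takes the place of $v$ in its class, and the value of $\rho$ at any other item grows by a factor of at most $3/2$. The new panel therefore lies in $X(4\boldsymbol\delta)$. The map is injective, which proves (4.4).

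Now set
$$\Phi(x)=8C_1\Big(D/n+\min_u\{2e_u+4Kd(x,p_u)\}\Big).$$
This function is Lipschitz and at least $\alpha$. Taking $u=v$ in the minimum gives $\sum_v\Phi(p_v)\lesssim D$. If $4\delta_v>\Phi(p_v)$, then (4.3) and (4.4) give $\nu(B_v(2\delta_v))\ge\delta_v/(2C_1)$. □

Constant density can be detected with $O(\log(1/\varepsilon))$ queries per item and scale. The other case needs finer estimates, but neighboring items can share them.

**PROPOSITION 4.4.** *With $O(n\log(1/\xi)\log(1/\varepsilon)+n/\varepsilon)$ queries, one can construct a function $\theta\ge0$ on panels such that*
$$\mathbb E\int\theta\,d\mu\lesssim D,\qquad\mathbb E\int_{X(4\boldsymbol\delta)}\frac\nu{\theta+\varepsilon}\,d\mu\lesssim D.$$

PROOF. A *scale* is a power of two in $[1/(2KM),8K]$.

*Balls.* There are $O(\log(1/\xi))$ scales $r\ge\alpha$. For each such $r$ and each nonempty $B_v(r)$, query $A=\lceil(16K/\kappa)\log(1/\varepsilon)\rceil$ independent uniform panels of the ball. Each gives a value $\nu\cdot\mu(B_v(r))/(2Kr)\in[0,1]$. The ball *passes* if these values sum to at least $A\kappa/(4K)$, a threshold that is at least 2. Let $R_v$ be the largest passing scale, or 0 if there is none.

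Put $N_v=\nu\{S:v\in S\}$, so that $\sum_vN_v\le KD$. By the lower Chernoff bound, a ball with $\nu(B_v(r))\ge\kappa r$ fails with probability at most $\varepsilon$. By the upper Chernoff bound, any ball passes with probability at most $\min\{1,(2eN_v/(\kappa r))^2\}$. Multiplying by $r$ and summing over scales gives $\mathbb ER_v\lesssim N_v$.

*Cells.* Fix a constant power of two $J\ge8K$ that is at least four times the Lipschitz bound of Proposition 4.3. For every scale $r$, cut the track into half-open intervals $I$ of length $r/J$. Define the cell
$$C(I,r)=\bigcup_{u:\,p_u\in I}\big(B_u(r)\setminus B_u(r/2)\big).$$
Each panel lies in at most $K$ cells.

Only $O(n)$ cells are nonempty. Indeed, a nonempty cell gives two positions at distance in $(r/2,r]$, one of them in $I$. The gaps between consecutive positions along this segment have total length above $r/2$. Each has length at most $r$ and lies within distance $r$ of $I$, and any such gap is that close to only $O(1)$ intervals. The number of nonempty cells is therefore at most a constant times
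$$\sum_{\text{gaps }g>0}\ \sum_{r\ge g}g/r\le2n.$$

In each nonempty cell $C$, query $\lceil1/\varepsilon\rceil$ independent uniform panels, and let $\theta_C$ be the mean observed value of $\nu$. Set
$$\theta=\mathbf 1_{X(\mathbf R)}+\sum_C\theta_C\mathbf 1_C.$$
The query bound follows, and $\mathbb E\int\theta\,d\mu\le2K\sum_v\mathbb ER_v+KD\lesssim D$. For the second estimate we treat two kinds of items.

*Items with $4\delta_v>\Phi(p_v)$.* Let $r$ be the least power of two with $r\ge4\delta_v$. Then $\nu(B_v(r))\ge\kappa r>0$ and $\alpha\le r\le8K$, so this ball is tested. With probability at least $1-\varepsilon$ we have $\theta\ge1$ on it. Its expected contribution is at most $N_v+\varepsilon N_v/\varepsilon=2N_v$. These contributions sum to $O(D)$.

*Items with $4\delta_v\le\Phi(p_v)$.* The ball $B_v(4\delta_v)$ is covered by the cells $C(I,r)$ with $p_v\in I$ and $r<2\Phi(p_v)$. By the Lipschitz bound, every $u$ with $p_u\in I$ then has $r<4\Phi(p_u)$. The distinct cells used for all these items thus have total mass at most $\sum_u\mu(B_u(4\Phi(p_u)))\lesssim D$.

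For one cell, put $\eta=\nu(C)/\mu(C)$. Chernoff's bound gives $\Pr(\theta_C<\eta/2)\le e^{-\eta/(8\varepsilon)}$. Hence
$$\mathbb E\int_C\frac\nu{\theta+\varepsilon}\,d\mu\le\mu(C)\Big(2+\frac\eta\varepsilon e^{-\eta/(8\varepsilon)}\Big)\le5\mu(C).$$
Summing over the cells used completes the proof. □

### 4.3 The Final Sample

We need a weighted form of the sampling bound in [18].

**PROPOSITION 4.5.** *Let $S_1,\dots,S_m$ be sets of between 2 and $K$ items. For $\sigma$ in a nonempty family of rankings, let $y_i(\sigma)\in[-e_i,e_i]$ depend only on the order of $S_i$ under $\sigma$. If $A^2=\sum_ie_i^2$ and the $s_i$ are independent uniform signs, then*
$$\mathbb E\max_\sigma\Big|\sum_is_iy_i(\sigma)\Big|\lesssim\sqrt n\,A.$$

PROOF. Assume $A>0$. Choose $i$ with probability $e_i^2/A^2$, and then a uniform pair in $S_i$. If the vectors $y(\sigma)$ and $y(\sigma')$ are at Euclidean distance at least $\eta A$, then $\sigma$ and $\sigma'$ differ on this pair with probability at least $p=\eta^2/(2K^2)$.

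Rankings have VC dimension at most $n$ [18]. By Haussler's theorem [11], such a class has at most $e(n+1)(2e/p)^n$ members that pairwise differ with probability at least $p$. The logarithm of the packing number at distance $\eta A$ is therefore $O(n\log(4/\eta))$ for $\eta\le2$. Dudley's entropy integral gives the claim. □

**PROPOSITION 4.6.** *Given $\pi$ and $\theta\ge0$, put $T=\int\theta\,d\mu$. With $O(n/\varepsilon^2)$ queries one can find $\hat\sigma$ such that, for all $\sigma$ and $\mathbf r$ with $\mathrm{Bad}(\sigma)\subseteq X(\mathbf r)$,*
$$\mathbb E\mathcal L(\hat\sigma)\le\mathcal L(\sigma)+O(\varepsilon)\Big(T+\sum_vr_v+\int_{X(2\mathbf r)}\frac\nu{\theta+\varepsilon}\,d\mu\Big).$$

PROOF. If $T=0$, return $\pi$. This suffices because $\mathcal L(\pi)-\mathcal L(\sigma)\le\nu(\mathrm{Bad}(\sigma))$. Otherwise put
$$\tau=T/n,\qquad X^\circ=\bigcup_vB_v(2\tau),\qquad\theta'=\theta+\mathbf 1_{X^\circ},\qquad T'=\int\theta'\,d\mu\le(1+4K)T.$$
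Draw $m=\lceil n/\varepsilon^2\rceil$ independent records from the law $P=\theta'\mu/T'$. Write $P_m$ for the empirical mean.

*The estimator.* Let $g_\sigma=\nu+\Delta_S(\sigma)-\ell_\sigma$. By (3.1), $0\le g_\sigma\le2\nu$, and $g_\sigma$ vanishes outside $\mathrm{Bad}(\sigma)$. The quantity $\bar\Delta(\sigma)=\int\Delta_S(\sigma)\,d\mu$ needs no queries, and
$$\mathcal L(\sigma)-\mathcal L(\pi)=\bar\Delta(\sigma)-\int g_\sigma\,d\mu.$$
For $j\in\mathbb Z_{\ge0}^V$ put $|j|=\sum_vj_v$, and define
$$\psi_\sigma=\frac{g_\sigma}{\theta'+\varepsilon},\qquad\Psi_j=\frac{2\nu}{\theta'+\varepsilon}\mathbf 1_{X(\tau j)}.$$
Call $(\sigma,j)$ *admissible* if $\mathrm{Bad}(\sigma)\subseteq X(\tau j)$. In that case $0\le\psi_\sigma\le\Psi_j\le2/\varepsilon$. The algorithm returns the ranking in an admissible pair that minimizes
$$\Gamma(\sigma,j)=\bar\Delta(\sigma)-T'P_m\psi_\sigma+\varepsilon T'\big(3P_m\Psi_j^2+10|j|/n\big).$$

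*A uniform bound.* We claim that, with the supremum over admissible pairs,
$$\mathbb E\sup\Big[(P_m-P)\psi_\sigma-\varepsilon\big(3P_m\Psi_j^2+10|j|/n\big)\Big]\lesssim\varepsilon.\tag{4.5}$$
We use twice the bounds $\mathbb E\sup_jY_j\le\log\sum_j\mathbb Ee^{Y_j}$ and $\sum_je^{-|j|}\le2^n$.

Condition on the records $\omega_1,\dots,\omega_m$. Let $A_j^2=\sum_i\Psi_j(\omega_i)^2$. Let $F_j$ be the maximum of $\sum_is_i\psi_\sigma(\omega_i)$ over the $\sigma$ admissible with $j$, where the $s_i$ are random signs. Proposition 4.5 gives $\mathbb EF_j\le C\sqrt nA_j$. The bounded differences inequality then gives
$$\mathbb E\exp(\varepsilon F_j-\varepsilon^2A_j^2)\le\exp(C\varepsilon\sqrt nA_j-\varepsilon^2A_j^2/2)\le e^{C^2n/2}.$$
Hence $\mathbb E\sup_j[\varepsilon F_j-\varepsilon^2A_j^2-|j|]\lesssim n$. Symmetrization with an independent second sample, together with $1/(\varepsilon m)\le\varepsilon/n$, yields
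$$\mathbb E\sup\Big[(P_m-P)\psi_\sigma-\varepsilon(P_m+P)\Psi_j^2-\frac{2\varepsilon|j|}n\Big]\le2\,\mathbb E\sup_j\Big[\frac{F_j-\varepsilon A_j^2}m-\frac{\varepsilon|j|}n\Big]\lesssim\varepsilon.\tag{4.6}$$

Next let $\lambda=\varepsilon^2/8$, so that $2\lambda\Psi_j^2\le1$. Since $e^{-x}\le1-x/2$ on $[0,1]$, we have $\mathbb E\exp(\lambda m(P-2P_m)\Psi_j^2)\le1$. As $\lambda m\ge n/8$, it follows that
$$\mathbb E\sup_j\big[(P-2P_m)\Psi_j^2-8|j|/n\big]\le8.$$
Adding $\varepsilon$ times this inequality to (4.6) proves (4.5).

*Comparison with $\sigma$.* Every ranking $\sigma'$ satisfies $T'P\psi_{\sigma'}\le\int g_{\sigma'}\,d\mu$. Take $j_v=\lceil r_v/\tau\rceil$, so that $(\sigma,j)$ is admissible. By (4.5) and the choice of $\hat\sigma$,
$$\mathbb E\mathcal L(\hat\sigma)-\mathcal L(\pi)\le\mathbb E\Gamma(\sigma,j)+O(\varepsilon T).$$
We have $\int g_\sigma\,d\mu-T'P\psi_\sigma=\varepsilon\int\psi_\sigma\,d\mu$ and $\theta'\Psi_j\le2$. Therefore
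$$\mathbb E\Gamma(\sigma,j)\le\mathcal L(\sigma)-\mathcal L(\pi)+7\varepsilon\int\Psi_j\,d\mu+10\varepsilon T'|j|/n.$$
Here $T'|j|/n\lesssim\tau|j|\le\sum_vr_v+T$. Also $X(\tau j)\subseteq X(2\mathbf r)\cup X^\circ$, and $X^\circ$ contributes at most $2\mu(X^\circ)\lesssim T$ to the integral. This gives the stated bound. □

We can now prove the upper bounds of Theorem 3.1. Apply Proposition 4.6 to the aligned optimum with $\mathbf r=2\boldsymbol\delta$. By (4.2) and Proposition 4.4, the expected excess of $\mathcal L$, given $\pi$, is $O(\varepsilon D)$. Proposition 4.2 then gives
$$\mathbb EL(\hat\sigma)-L^*\lesssim\varepsilon(L^*+\alpha).$$
Divide $\varepsilon$ by a constant so that the expected regret is at most $(\varepsilon L^*+\alpha)/6$. This proves the statement in expectation. Stopping at six times the expected query bound gives success probability at least $2/3$, by Markov's inequality. Finally, $n^k$ queries reveal a deterministic instance completely.

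## 5. CAN FEWER QUERIES SUFFICE?

Both lower bounds use a random deterministic instance. We may therefore fix the algorithm's coins and assume that it never repeats a query. Let $q$ be its budget, and let the parameters be as in Theorem 3.1.

### 5.1 Weak Preferences Everywhere

**PROPOSITION 5.1.** $Q_f(n,\varepsilon,\alpha)\gtrsim\min\{n^k,n/\varepsilon^2\}$.

PROOF. Put $\gamma=C\max\{\varepsilon,n^{-(k-1)/2}\}$ for a large constant $C$, and choose $\varepsilon_0,n_0$ so that $\gamma\le1$. Draw a uniform ranking $\pi$. Independently for each tuple, let the answer be $f_\pi(t)$ with probability $\gamma$, and uniform in $Y$ otherwise.

Let $\operatorname{dist}(\sigma,\pi)=\mathbb E_t\Delta(f_\sigma(t),f_\pi(t))$. Under any ranking, all relative orders occur equally often among the tuples. Hence
$$\mathbb E[L(\sigma)\mid\pi]=\text{const}+\gamma\operatorname{dist}(\sigma,\pi).$$
By symmetrization, Proposition 4.5 and Markov's inequality, with probability at least $5/6$ all losses are within $O(n^{-(k-1)/2})$ of these means. A successful output has $L(\hat\sigma)\le L(\pi)+2\varepsilon$. So with probability at least $1/2$, $\operatorname{dist}(\hat\sigma,\pi)=O(1/C)$.

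Fix $\sigma$. Since $f$ is nonconstant, each term $\Delta(f_\sigma(t),f_\pi(t))$ has mean at least a constant $2c_1>0$. Terms from disjoint tuples are independent. Write $\operatorname{dist}(\sigma,\pi)$ as an average, over all families of $\lfloor n/k\rfloor$ disjoint tuples, of the mean within the family. Jensen's inequality and Hoeffding's lemma give
$$\Pr(\operatorname{dist}(\sigma,\pi)\le c_1)\le e^{-2c_1^2\lfloor n/k\rfloor}.$$
For large $C$, Fano's inequality now shows that the transcript has mutual information $\Omega(n)$ with $\pi$.

Given $\pi$ and the past, each answer has relative entropy at most $|Y|\gamma^2$ from the uniform law. By the chain rule, the mutual information is at most $q|Y|\gamma^2$. Thus $q\gtrsim n/\gamma^2$. □

### 5.2 Rare Displacements at Unknown Scales

**PROPOSITION 5.2.** *If $\varepsilon>1/\log(1/\xi)$, then $Q_f(n,\varepsilon,\alpha)\gtrsim n\log(1/\xi)\log(1/\varepsilon)$.*

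PROOF. The hypothesis gives $\xi<e^{-1/\varepsilon_0}$. Below, $o(\cdot)$ refers to $\xi\to0$, so these terms are small when $\varepsilon_0$ is small. Note that $\xi n\ge1$.

*The instance.* Let $V=[n]$, with identity ranking $\iota$. Fix a large integer constant $\Lambda\ge4$. A *slot* is a pair $(v,s)$, where $v\in[n/3,n/2]$ and $s$ is a power of $\Lambda$ in $[\xi^{1/3}n,\xi^{1/4}n]$. There are $J=\Theta(\log(1/\xi))$ values of $s$ and $Z=\Theta(nJ)$ slots.

Let $T_{v,s}$ consist of the tuples that contain $v$ but not $v+s$, and whose least entry above $v$ lies in $(v+s/\Lambda,v+s)$. Then $|T_{v,s}|\le k^2sn^{k-2}$, and each tuple lies in at most $k$ of these sets. For a given slot, write $t'$ for $t$ with $v$ replaced by $v+s$, and put $\Delta_t=\Delta(f_\iota(t),f_\iota(t'))$.

Since $f$ is nonconstant, exchanging some two adjacent items in some relative order changes its value. Give these two roles to $v$ and an item of $(v+s/\Lambda,v+s)$. Take the other entries below $n/3$ or above $2n/3$, as that order requires. This shows that
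$$\sum_{t\in T_{v,s}}\Delta_t\ge csn^{k-2},$$
with $c>0$ independent of $\Lambda$.

Each $v$ independently *activates* at most one of its slots, choosing $(v,s)$ with probability $\xi n/s$. These probabilities sum to at most $2\xi^{2/3}$. For each slot and each $t\in T_{v,s}$, draw an independent bit $\omega_{t,v,s}$ of mean $3/4$. The slot *signals* at $t$ if it is active and this bit is 1.

The answer at $t$ is $f_\iota(t')$ for the first slot that signals there, in a fixed order of the slots. If none signals, the answer is $f_\iota(t)$. We let a query *probe* all slots with $t\in T_{v,s}$ and reveal which of them signal. This only helps the algorithm.

*Typical instances.* Let $W$ be the sum of $s$ over the active slots. Its mean is $W_0=\xi nZ\gtrsim n$, and its variance is at most $\xi^{1/4}nW_0$. By the inequalities of Chebyshev and Hoeffding, with probability $1-o(1)$ we have $W\le2W_0$ and
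$$\sum_{t\in T_{v,s}}(2\omega_{t,v,s}-1)\Delta_t\ge\frac c4sn^{k-2}\quad\text{for every slot}.\tag{5.1}$$
The union bound over slots uses $s\ge n^{2/3}$. Call such an instance *typical*. It has at most $2\xi^{2/3}Z=o(\xi^{1/3}n)$ active slots, and $L(\iota)\lesssim W_0/n^2$.

*What success requires.* Suppose the instance is typical and $\hat\sigma$ is successful. Since $\alpha\le\xi\lesssim\varepsilon\xi J$ and $W_0/n^2=\Theta(\xi J)$,
$$L(\hat\sigma)-L^*\lesssim\varepsilon W_0/n^2.\tag{5.2}$$
Let $d_v$ count the tuples containing $v$ on which $\hat\sigma$ and $\iota$ give different answers. Both rankings have loss $O(W_0/n^2)$, so $\sum_vd_v\lesssim W_0n^{k-2}$. Call $(v,s)$ *flagged* if $\max\{d_v,d_{v+s}\}\ge(c/64)sn^{k-2}$. There are $O(J\xi^{2/3}Z)=o(Z)$ flagged slots.

For all active unflagged slots at once, move $v$ to the position that $v+s$ has in $\hat\sigma$, breaking ties arbitrarily. For one such slot, call a tuple $t\ni v$ *exceptional* in any of these cases:

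- it contains $v+s$ or another item with an active slot;
- it has an entry in $(v,v+s/\Lambda]$;
- $\hat\sigma$ and $\iota$ give different answers on $t$ or on $t'$.

The number of exceptional tuples is at most $(o(1)+k^2/\Lambda+c/32)sn^{k-2}$. For large $\Lambda$ this is at most $(c/16)sn^{k-2}$.

On every other tuple containing $v$, the predicted answer changes from $f_\iota(t)$ to $f_\iota(t')$. The gain is $(2\omega_{t,v,s}-1)\Delta_t$ if $t\in T_{v,s}$, and zero otherwise. Each exceptional tuple lowers the sum in (5.1) by at most 2. The moves therefore reduce the unnormalized loss by at least $(c/8)sn^{k-2}$ per slot. By (5.2),
$$\sum_{(v,s)\text{ active and unflagged}}s\lesssim\varepsilon W_0.\tag{5.3}$$

*What few queries miss.* Put $N=\lfloor\frac12\log_4(1/\varepsilon)\rfloor$ and suppose $q\le NZ/(2k)$. At least half the slots are then probed at most $N$ times. Call such a slot a *candidate* if it is unflagged and no slot of its item has been seen to signal. The transcript determines the candidates. A successful run on a typical instance has at least $Z/2-o(Z)\ge Z/4$ of them.

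Condition only on a transcript with at least $Z/4$ candidates. Its likelihood factors over the items, so their activation choices remain independent. Each candidate is active with probability at least
$$4^{-N}\xi n/s\ge\sqrt\varepsilon\,\xi n/s.$$
The sum of $s$ over the active candidates thus has mean at least $\sqrt\varepsilon W_0/4$. Its variance is at most $\xi^{1/4}n$ times its mean, and $\xi^{1/4}n=o(\sqrt\varepsilon W_0)$. So the sum is at least $\sqrt\varepsilon W_0/8$ with probability $1-o(1)$.

For small $\varepsilon_0$ this violates (5.3). The success probability is therefore $o(1)$, and a correct algorithm needs $q>NZ/(2k)$. □

If $\varepsilon>1/\log(1/\xi)$, the two propositions together give the lower bound of Theorem 3.1. Otherwise $n\log(1/\xi)\log(1/\varepsilon)\le n/\varepsilon^2$, and Proposition 5.1 suffices. This completes the proof of the theorem.

## 6. CONCLUSIONS AND DISCUSSIONS

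For fixed $k$, all nonconstant questions have the same query complexity up to constants. With $\alpha=0$ and fixed small $\varepsilon$, that complexity is $\Theta(n\log n)$. Competing with the best ranking of arbitrary choice or betweenness data thus costs as much as sorting. With $\alpha=\exp(-\varepsilon^{-2}/\log(1/\varepsilon))$, the algorithm stays within the $O(n/\varepsilon^2)$ budget of [18] and has regret $\varepsilon L^*+\alpha$.

Our constants depend on the question and may grow quickly with $k$, so the result does not compare questions whose size grows with $n$. The last stage also minimizes over all rankings. We leave open whether the same query bound can be attained in polynomial time for every question and fixed $\varepsilon$.
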